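\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sA{{\mathsf A}}
\def\sZ{{\mathsf Z}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cE{\mathbb{E}}
\newcommand{\sn}[1]{[\![\,#1\,]\!]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\sloppy
\title{A Short Proof of the Asymptotic Optimality of Finite Models for Partially Observed Markov Decision Processes with Discounted Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Saldi, Y\"uksel, and Linder that quantizing the belief space of a discounted partially observed Markov decision process (POMDP) yields nearly optimal policies. The assumptions on the POMDP are theirs. The proof uses neither weak continuity of the nonlinear filter nor an approximation theorem for fully observed models. It consists of an induction showing that the optimal state-action cost is continuous, and two contraction inequalities in one seminorm. We also show that the original statement needs a correction: for non-compact state spaces it is false if the weighting measures on the quantization cells are arbitrary. We prove it under a tightness condition on these measures, which is automatic for compact state spaces and can be met on every partition. For arbitrary weighting measures, we show that the only possible cause of failure is that the finite model leaves the quantized region too early.
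\end{abstract}

\section{Introduction}\label{sec0}

A POMDP is equivalent to a fully observed Markov decision process (MDP) whose state is the belief, that is, the conditional law of the hidden state. A natural way to solve this belief-MDP approximately is to divide the beliefs into finitely many cells and solve the resulting finite model. The main theorem of Saldi, Y\"uksel, and Linder \cite[Theorem 3]{SYL} states that the policies so obtained are asymptotically optimal when the transition probability is weakly continuous and the observation channel is continuous in total variation.

The known proof, which is also the one described in the survey \cite{KY24}, rests on two results. (i) The transition probability of the belief-MDP is weakly continuous. This is due to Feinberg, Kasyanov, and Zgurovsky \cite{FKZ}, and the shortest proof known to us is that of Kara, Saldi, and Y\"uksel \cite{KSY19}. (ii) Finite models of weakly continuous MDPs are asymptotically optimal \cite{SYL16,SYL17} (see also \cite{KSY23}). In \cite{SYL17} this is proved first for compact state spaces, through an auxiliary operator on lower semi-analytic functions. Non-compact models are then approximated by compact ones, and the two approximations are combined.

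\textbf{Contributions of the paper.} (i) We prove the finite-state and finite-action theorems of \cite{SYL} without using or reproving either result. We need only the continuity of one function, the optimal state-action cost, and we obtain it without comparing posteriors that come from different priors. We then measure errors in a seminorm that ignores whatever vanishes uniformly on sets of bounded moment. In this seminorm the non-compact case takes the same few lines as the compact one. The whole argument is in Sections~\ref{sec2} and~\ref{sec3}. (ii) We show that \cite[Theorem 3]{SYL} cannot be proved exactly as printed. It allows arbitrary grids and weighting measures, and in Example~\ref{ex} an allowed choice makes every finite model return a policy with twice the optimal cost. We therefore add Assumption~\ref{as2}. It restricts only the design of the finite model, it can always be met, and it is vacuous whenever the belief space is locally compact, as the result of \cite{SYL17} invoked in \cite{SYL} requires. (iii) As a complement, Theorem~\ref{thm4} bounds the limiting loss under exactly the hypotheses of \cite{SYL}.

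Several ingredients come from earlier work. Writing value iterates as infima of linear functions of the belief goes back to Smallwood and Sondik \cite{SS}; see \cite{Porta} for continuous states. The closest precedent for Section~\ref{sec2} is the work of Kara and Y\"uksel, who derive equicontinuity of one-stage policy costs from total variation continuity of the channel \cite[Theorem 2.5]{KY19} and prove a related multi-stage estimate that is uniform over policies \cite[Theorem 2.2]{KY20}. Equicontinuous families also appear in \cite{FKZ,KSY19}, and the conclusion of Theorem~\ref{thm1} is known from \cite{FKZ}. In the supremum norm, our contraction inequalities are the usual ones for state aggregation \cite{Whitt,TVR,SYL17}. Taking upper limits before comparing is in the spirit of \cite{BS91}, and moment bounds are used to control an overflow cell in \cite{BKY}. To our knowledge, the use of the seminorm \eqref{semi}, the counterexample, and the corrected statements are new.

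Section~\ref{sec1} fixes the model. Section~\ref{sec2} proves the continuity result, and Section~\ref{sec3} the approximation theorems. Section~\ref{sec4} treats the choice of weighting measures, and Section~\ref{conc} concludes.

\section{Partially Observed Markov Decision Processes}\label{sec1}

The state, action, and observation spaces $\sX$, $\sA$, and $\sY$ are Borel spaces. The state moves according to $p(dx'|x,a)$ and is observed through $r(dy|x)$. A policy $\pi$ chooses $a_t$ from the observations up to time $t$ and the earlier actions. For $x_0\sim\mu$, a one-stage cost $c\geq0$, and $\beta\in(0,1)$, let
\[
J(\pi,\mu)\coloneqq\cE^\pi_\mu\sum_{t\geq0}\beta^tc(x_t,a_t),\quad
J^*(\mu)\coloneqq\inf_\pi J(\pi,\mu).
\]
We write $z(g)$ for $\int g\,dz$. Spaces of probability measures carry the weak topology.

Fix a continuous $v:\sX\to[0,\infty)$ such that $\inf_{\sX\setminus K_n}v\to\infty$ for some increasing sequence of compact sets $K_n$. The following is \cite[Assumption 1]{SYL}.

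\begin{assumption}\label{as1}\leavevmode
\begin{itemize}
\item[(a)] $c$ is bounded and continuous.
\item[(b)] $(x,a)\mapsto p(\,\cdot\,|x,a)$ is weakly continuous.
\item[(c)] $x\mapsto r(\,\cdot\,|x)$ is continuous in total variation.
\item[(d)] $\sA$ is compact.
\item[(e)] $\int v(x')\,p(dx'|x,a)\leq\lambda v(x)$ for a constant $\lambda$ and all $(x,a)$.
\item[(f)] $\mu(v)<\infty$.
\end{itemize}
\end{assumption}

Define the belief space and its sets of bounded moment by
\begin{align*}
\sZ&\coloneqq\{z\in\cP(\sX):z(v)<\infty\},\\
F_m&\coloneqq\{z\in\cP(\sX):z(v)\leq m\},\qquad m=1,2,\ldots.
\end{align*}
The space $\sZ$ is separable and metrizable. Each $F_m$ is closed, and tight by Markov's inequality, so it is compact.

Given a belief $z$ and an action $a$, disintegrate the joint law of the next state and observation:
\begin{multline}\label{bayes}
\int_{\sX}r(dy|x')\,p(dx'|x,a)\,z(dx)\\
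=\Phi(dx'|z,a,y)\,H(dy|z,a).
\end{multline}
Let $\eta(\,\cdot\,|z,a)$ be the law of the posterior $\Phi(\,\cdot\,|z,a,y)$ when $y\sim H(\,\cdot\,|z,a)$, and write $\eta u(z,a)\coloneqq\int u(z')\,\eta(dz'|z,a)$. By \eqref{bayes} and (e), $\int z'(v)\,\eta(dz'|z,a)\leq\lambda z(v)$. Hence $\Phi$ can be taken to have values in $\sZ$, and
\begin{equation}\label{markov}
\eta(\sZ\setminus F_L|z,a)\leq\lambda z(v)/L.
\end{equation}

The belief-MDP is $(\sZ,\sA,\eta,\tilde c)$, where $\tilde c(z,a)\coloneqq z(c(\,\cdot\,,a))$. Let $\tilde J^*$ be its value function. For Borel $f:\sZ\to\sA$, let $\tilde J(f,z)$ be the cost of the stationary policy $f$, and let $\pi^f$ be the POMDP policy that applies $f$ to the current belief. The classical reduction \cite{Rhe,Yus}, which involves no continuity, gives
\begin{equation}\label{equiv}
J(\pi^f,\mu)=\cE\,\tilde J(f,z_0),\qquad J^*(\mu)=\cE\,\tilde J^*(z_0),
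\end{equation}
where $z_0$ is the initial belief. In \cite{SYL}, $z_0=\mu$. One may also let $z_0$ be the posterior of $x_0$ given $y_0$. In both cases $z_0\in\sZ$ almost surely, by (f).

\section{Continuity Properties of Belief-MDPs}\label{sec2}

\subsection{On Equicontinuous Families}

Call a nonempty family of real functions on a metric space \emph{regular} if it is uniformly bounded and equicontinuous at every point. The next fact is due to Ranga Rao \cite{Rao}.

\begin{lemma}\label{lem1}
If $\cG$ is a regular family on a separable metric space and $\xi_j\to\xi$ weakly, then $\sup_{g\in\cG}|\xi_j(g)-\xi(g)|\to0$.
\end{lemma}

\begin{IEEEproof}
By Skorokhod's theorem \cite[Theorem 11.7.2]{Dud}, there are random elements $\zeta_j\sim\xi_j$ and $\zeta\sim\xi$ with $\zeta_j\to\zeta$ almost surely. The supremum is at most $\cE\sup_{g}|g(\zeta_j)-g(\zeta)|$, which tends to zero by bounded convergence.
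\end{IEEEproof}

\subsection{Continuity of the Optimal State-Action Cost}

\begin{theorem}\label{thm1}
Under Assumption~\ref{as1}, $q\coloneqq\tilde c+\beta\eta\tilde J^*$ is bounded and continuous on $\sZ\times\sA$, and $\tilde J^*=\min_aq(\,\cdot\,,a)$.
\end{theorem}

\begin{IEEEproof}
Call $u$ an \emph{envelope} if $u(z)=\inf_{g\in\cG}z(g)$ on $\sZ$ for a regular family $\cG$ on $\sX$. Envelopes are continuous by Lemma~\ref{lem1}. We show that value iteration preserves them.

Given $u$ and $\cG$, let $\cH$ consist of all functions
\[
h(x)=\sum_{j}r(B_j|x)\,g_j(x),
\]
where $\{B_j\}$ is a countable Borel partition of $\sY$ and $g_j\in\cG$. If $b$ bounds $\cG$, then $|h|\leq b$ and
\begin{multline*}
|h(x)-h(x')|\leq b\,\|r(\,\cdot\,|x)-r(\,\cdot\,|x')\|_{TV}\\
+\sup_{g\in\cG}|g(x)-g(x')|.
\end{multline*}
So $\cH$ is regular by (c). Put $ph(x,a)\coloneqq\int h(x')\,p(dx'|x,a)$. By (a), (b), and Lemma~\ref{lem1}, $\cG'\coloneqq\{c+\beta ph:h\in\cH\}$ is regular on $\sX\times\sA$.

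Fix $(z,a)$ and write $z_y=\Phi(\,\cdot\,|z,a,y)$. By \eqref{bayes},
\[
z\bigl(ph(\,\cdot\,,a)\bigr)=\sum_j\int_{B_j}z_y(g_j)\,H(dy|z,a)\geq\eta u(z,a).
\]
For $\varepsilon>0$, the open sets $\{z':z'(g)<u(z')+\varepsilon\}$, $g\in\cG$, cover $\sZ$. By separability countably many of them do, say those of $g_1,g_2,\ldots$. Let $B_j$ be the set of $y$ for which the $j$th of these is the first to contain $z_y$. For this $h$, the two sides of the last inequality differ by at most $\varepsilon$. Therefore
\begin{equation}\label{env}
\tilde c(z,a)+\beta\eta u(z,a)=\inf_{g\in\cG'}z\bigl(g(\,\cdot\,,a)\bigr).
\end{equation}
This function is continuous in $(z,a)$, by Lemma~\ref{lem1} applied to the measures $z\otimes\delta_a$. Its minimum over $a$, denoted $Tu$, is an envelope, because compactness of $\sA$ makes $\{g(\,\cdot\,,a):g\in\cG',a\in\sA\}$ regular on $\sX$.

Since $T$ is a $\beta$-contraction in the supremum norm, the envelopes $T^t0$ converge uniformly to some $V$. Then $\tilde c+\beta\eta V$ is a uniform limit of bounded continuous functions, and its minimum over $a$ is $V$. Iterating $V\leq\tilde c+\beta\eta V$ shows that no policy costs less than $V$. Equality holds for a Borel minimizer, which exists for a continuous function and a compact action space \cite[Proposition 7.33]{BeSh}. Thus $V=\tilde J^*$.
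\end{IEEEproof}

\section{Finite Model Approximations}\label{sec3}

For a uniformly bounded sequence of functions $u_k$ on $\sZ\times\sA$, or on $\sZ$, define
\begin{equation}\label{semi}
\sn{u_k}\coloneqq\sup_{M\geq1}\,\limsup_{k\to\infty}\,\sup_{F_M\times\sA}|u_k|.
\end{equation}
This is a finite seminorm of the sequence. It vanishes exactly when $u_k\to0$ uniformly on every $F_M\times\sA$.

\begin{lemma}\label{lem2}
Let $P_k$ be stochastic kernels on $\sZ$ given $\sZ\times\sA$ such that, for every $M$,
\begin{equation}\label{tight}
\lim_{L\to\infty}\limsup_{k\to\infty}\sup_{(z,a)\in F_M\times\sA}P_k(\sZ\setminus F_L|z,a)=0.
\end{equation}
Write $P_ku(z,a)\coloneqq\int u(z',a)\,P_k(dz'|z,a)$. Then $\sn{P_ku_k}\leq\sn{u_k}$ for uniformly bounded Borel functions $u_k$.
\end{lemma}

\begin{IEEEproof}
If $|u_k|\leq b$, then
\[
|P_ku_k(z,a)|\leq\sup_{F_L\times\sA}|u_k|+b\,P_k(\sZ\setminus F_L|z,a).
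\]
Take the supremum over $F_M\times\sA$, let $k\to\infty$, and then let $L\to\infty$.
\end{IEEEproof}

By \eqref{markov}, the lemma applies to $P_k=\eta$.

\subsection{Finite-Action Approximation}

Let $\Lambda_n$ be a finite $1/n$-net in $\sA$, and let $\tilde J_n^*$ be the value function of $(\sZ,\Lambda_n,\eta,\tilde c)$. The following contains \cite[Theorem 2]{SYL}.

\begin{theorem}\label{thm2}
Under Assumption~\ref{as1}, $\tilde J_n^*\to\tilde J^*$ uniformly on every $F_M$.
\end{theorem}

\begin{IEEEproof}
Since $q$ is uniformly continuous on $F_M\times\sA$,
\begin{equation}\label{net}
\sn{\min\nolimits_{a\in\Lambda_n}q(\,\cdot\,,a)-\tilde J^*}=0.
\end{equation}
Theorem~\ref{thm1} for the action space $\Lambda_n$ shows that $\tilde J_n^*$ is the minimum over $\Lambda_n$ of $q+\beta\eta(\tilde J_n^*-\tilde J^*)$. By \eqref{net} and Lemma~\ref{lem2}, $\sn{\tilde J_n^*-\tilde J^*}\leq\beta\sn{\tilde J_n^*-\tilde J^*}$, so this seminorm is zero.
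\end{IEEEproof}

\subsection{Finite-State Approximation}\label{secFS}

Let $d_\sZ$ be any metric for the weak topology on $\sZ$. For each $n$ and $m$, partition $F_m$ into finitely many Borel cells of diameter at most $2/n$. The cells of \cite{SYL}, which lie within $1/n$ of their grid points, are of this kind. If $\sZ\setminus F_m$ is nonempty, it forms one more cell, the \emph{pseudo-state}. Denote the cells by $\cS_{n,i}^{(m)}$, and choose on each a probability measure $\nu_{n,i}^{(m)}$, its \emph{weighting measure}.

The states of the finite model MDP$_n^{(m)}$ are the cells. Its cost and transition probability are
\begin{align*}
c_n^{(m)}(i,a)&\coloneqq\int\tilde c(z,a)\,\nu_{n,i}^{(m)}(dz),\\
p_n^{(m)}(j|i,a)&\coloneqq\int\eta(\cS_{n,j}^{(m)}|z,a)\,\nu_{n,i}^{(m)}(dz).
\end{align*}
Let $f_n^{(m)}$ be an optimal deterministic stationary policy of MDP$_n^{(m)}$, viewed as a function on $\sZ$ that is constant on cells. Since $p_n^{(m)}$ may be discontinuous in $a$, an optimal policy need not exist. We therefore also allow $f_n^{(m)}$ to be $\varepsilon_n^{(m)}$-optimal from every state, where $\varepsilon_n^{(m)}\to0$ as $n,m\to\infty$.

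The next condition says that a cell containing a belief of moderate moment is not represented by beliefs of very large moment.

\begin{assumption}\label{as2}
For every $M$,
\[
\lim_{L\to\infty}\limsup_{n,m\to\infty}\ \max_{i:\,\cS_{n,i}^{(m)}\cap F_M\neq\emptyset}\nu_{n,i}^{(m)}(\sZ\setminus F_L)=0.
\]
\end{assumption}

Section~\ref{sec4} shows that this can always be arranged and cannot simply be omitted. We now prove the main theorem.

\begin{theorem}\label{thm3}
Under Assumptions~\ref{as1} and~\ref{as2}, for every $M$,
\[
\lim_{n,m\to\infty}\sup_{z\in F_M}|\tilde J(f_n^{(m)},z)-\tilde J^*(z)|=0.
\]
In particular $\tilde J(f_n^{(m)},\mu)\to\tilde J^*(\mu)$, and
\[
\lim_{n,m\to\infty}|J(\pi^{f_n^{(m)}},\mu)-J^*(\mu)|=0.
\]
\end{theorem}

\begin{IEEEproof}
Fix any sequences $n_k,m_k\to\infty$ and index the corresponding objects by $k$. Let $\Gamma_k(\,\cdot\,|z)$ be the weighting measure of the cell containing $z$. By Assumption~\ref{as2}, the kernels $\Gamma_k$ satisfy \eqref{tight}. Put $V=\tilde J^*$, and let $V_k$ be the value function of the finite model, viewed as a function on $\sZ$. With $q_k\coloneqq\Gamma_k(\tilde c+\beta\eta V_k)$, the optimality equation of the finite model and the choice of $f_k$ give
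\begin{equation}\label{fin}
V_k(z)=\inf_aq_k(z,a),\quad q_k(z,f_k(z))\leq V_k(z)+\varepsilon_k.
\end{equation}
All these functions take values in $[0,C]$, where $C\coloneqq\|c\|_\infty/(1-\beta)$.

First, $\sn{\Gamma_kq-q}=0$. Indeed, let $(z_k,a_k)\in F_M\times\sA$, and let $z_k'$ lie in the cell of $z_k$. Once $m_k\geq M$, we have $d_\sZ(z_k,z_k')\leq2/n_k$. By compactness, every subsequence has a further subsequence along which $(z_k,a_k)$ and $(z_k',a_k)$ have a common limit. So $q(z_k',a_k)-q(z_k,a_k)\to0$ by Theorem~\ref{thm1}.

Next we compare values. By definition,
\begin{equation}\label{diff}
q_k-q=(\Gamma_kq-q)+\beta\,\Gamma_k\eta(V_k-V).
\end{equation}
Hence \eqref{fin} and two applications of Lemma~\ref{lem2} give
\begin{equation}\label{c1}
\sn{V_k-V}\leq\sn{q_k-q}\leq\beta\sn{V_k-V},
\end{equation}
so both seminorms vanish.

Finally, let $W_k=\tilde J(f_k,\,\cdot\,)$. At the points $(z,f_k(z))$ we have $W_k=\tilde c+\beta\eta W_k=q+\beta\eta(W_k-V)$, and so, by \eqref{fin},
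\[
0\leq W_k-V\leq\beta\eta(W_k-V)+(q-q_k)+(V_k-V)+\varepsilon_k.
\]
Lemma~\ref{lem2} for $\eta$ yields
\begin{equation}\label{c2}
\sn{W_k-V}\leq\beta\sn{W_k-V}+2\sn{q_k-q}.
\end{equation}
Thus $\sn{W_k-V}=0$, which is the first claim. The others follow from (f), \eqref{equiv}, and bounded convergence.
\end{IEEEproof}

\begin{remark}
By \eqref{c1}, the value functions of the finite models also converge uniformly on every $F_M$. States and actions may be quantized together: if MDP$_n^{(m)}$ uses $\Lambda_n$ in place of $\sA$, the first inequality in \eqref{c1} still holds by \eqref{net}, and the rest of the proof is unchanged.
\end{remark}

\section{Quantization of the Belief-Space}\label{sec4}

\subsection{Constructions Satisfying Assumption~\ref{as2}}

Each of the following is sufficient.
\begin{itemize}
\item[(i)] \emph{Compact $\sX$, any cells, any weighting measures.} Here $v$ is bounded, so $F_L=\sZ$ for large $L$.
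\item[(ii)] \emph{Any $\sX$ and any cells.} Weight each cell by a point mass at a belief whose moment $z(v)$ is within $1$ of the infimum over that cell. If the cell meets $F_M$, this point lies in $F_{M+1}$. When the cells in $F_m$ have diameter less than $1/n$, these points can also serve as the grid of \cite{SYL}.
\item[(iii)] \emph{Any $\sX$ and any weighting measures.} Before choosing the measures, split the cells so that each is contained in or disjoint from each of $F_1,\ldots,F_m$. For $m\geq M$, a cell that meets $F_M$ then lies in $F_M$.
\end{itemize}
Thus every POMDP satisfying Assumption~\ref{as1} has asymptotically optimal finite models of the form proposed in \cite{SYL}, on any prescribed sequence of its grids and partitions.

\subsection{A Counterexample with Non-compact $\sX$}

A footnote in \cite{SYL} notes that \cite[Theorem 3.2]{SYL17} is proved for locally compact state spaces and asserts that $\sigma$-compactness suffices. The distinction matters for every non-compact $\sX$. In that case $v$ is unbounded, and moving a small mass far away changes the moment of a belief greatly while hardly moving the belief. So each $F_m$ has empty interior, and $\sZ=\bigcup_mF_m$ is not locally compact, by Baire's theorem. The same effect gives a counterexample to \cite[Theorem 3]{SYL} as printed.

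\begin{example}\label{ex}
Let $\sX=\{1,2,\ldots\}$, $\sA=\{0,1\}$, and $\mu=\delta_1$, and let $\sY$ be a single point. Set
\[
x_{t+1}=2x_t+a_t,\qquad c(x,a)=1_{\{x\text{ is even}\}}+\beta a/2.
\]
Assumption~\ref{as1} holds with $v(x)=x$ and $\lambda=3$. Action $1$ costs $\beta/2$ now, while action $0$ costs $1$ at the next stage. Hence $J^*(\mu)=\beta/(2(1-\beta))$, and always using action $0$ costs $2J^*(\mu)$.

The set $\{z:z(v)=m\}$ is dense in $F_m$. Indeed, for $z\in F_m$ and $j>m$, the measure
\[
(1-t_j)z+t_j\delta_j,\qquad t_j=\frac{m-z(v)}{j-z(v)},
\]
has moment $m$ and tends to $z$ as $j\to\infty$. We can therefore choose a finite $1/(2n)$-net of $F_m$ inside this set. Use it as the grid, with nearest neighbor cells, and represent the pseudo-state by any point outside $F_m$. Weight each cell by the point mass at its representative, which is the choice suggested in \cite{SYL}.

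Every representative has moment at least $m$. Under either action, the next belief has moment at least $2m$, so the finite model moves to the pseudo-state. Its transitions thus do not depend on the action, and its only optimal policy is $f_n^{(m)}\equiv0$. Consequently,
\[
J(\pi^{f_n^{(m)}},\mu)=2J^*(\mu)>J^*(\mu)\quad\text{for all }n,m.
\]
\end{example}

\subsection{Arbitrary Weighting Measures}

In Example~\ref{ex} the finite model reaches the pseudo-state at once. We show that an early visit to the pseudo-state is the only way in which the conclusion can fail. This result is not needed for Theorems~\ref{thm2} and~\ref{thm3}.

Keep the notation of the proof of Theorem~\ref{thm3}. Let $\theta_k(z)$ be the supremum of $\cE\beta^\tau$ over the policies of the finite model started from the cell of $z$, where $\tau$ is the hitting time of the pseudo-state. Thus $\theta_k=1$ off $F_{m_k}$, and $\theta_k=\beta\sup_a\Gamma_k\eta\theta_k$ on $F_{m_k}$.

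\begin{theorem}\label{thm4}
Under Assumption~\ref{as1}, for arbitrary weighting measures,
\[
\sn{\tilde J(f_k,\,\cdot\,)-\tilde J^*}\leq\frac{2\|c\|_\infty}{(1-\beta)^2}\,\sn{\theta_k}.
\]
\end{theorem}

\begin{IEEEproof}
Inequality \eqref{c2} did not use Assumption~\ref{as2}. It therefore suffices to prove $\sn{e_k}=0$, where
\[
e_k\coloneqq\bigl(\sup\nolimits_a|q_k-q|-C\theta_k\bigr)^+.
\]
This function is lower semicontinuous on each cell, hence Borel, and it vanishes off $F_{m_k}$. Since $|V_k-V|\leq e_k+C\theta_k$, \eqref{diff} gives, on $F_{m_k}$,
\begin{equation}\label{ek}
e_k\leq\sup\nolimits_a|\Gamma_kq-q|+\beta\sup\nolimits_a\Gamma_k\eta e_k.
\end{equation}

Let $\gamma$ be the supremum of all limits $\lim_je_{k_j}(z_j)$ with $k_j\to\infty$ and $z_j$ convergent in $\sZ$. Consider a positive such limit, with $z_j\to z$. Eventually $z_j\in F_{m_{k_j}}$, so the cells of the $z_j$ shrink to $z$. By \eqref{ek} and Theorem~\ref{thm1}, there are $z_j'\to z$ and $a_j\in\sA$ with
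\[
e_{k_j}(z_j)\leq\beta\,\xi_j(e_{k_j})+o(1),\qquad\xi_j\coloneqq\eta(\,\cdot\,|z_j',a_j).
\]

Embed $\sX$ homeomorphically as a Borel subset of a compact metric space $\bar\sX$, so that $\sZ$ is a Borel subspace of the compact space $\cP(\bar\sX)$. Along a subsequence, $a_j\to a$ and $\xi_j\to\xi$ weakly on $\cP(\bar\sX)$. By \eqref{bayes}, the mean measure of $\xi_j$ is $\int p(\,\cdot\,|x,a_j)\,z_j'(dx)$. By (b), that of $\xi$ is then $\int p(\,\cdot\,|x,a)\,z(dx)$, which belongs to $\sZ$. Hence $\xi(\sZ)=1$. Skorokhod's theorem and Fatou's lemma now give $\limsup_j\xi_j(e_{k_j})\leq\gamma$. So $\gamma\leq\beta\gamma$, that is, $\gamma=0$. Since each $F_M$ is compact, $\sn{e_k}=0$.
\end{IEEEproof}

\section{Concluding Remarks}\label{conc}

Near optimality of finite belief models follows from two facts: the optimal state-action cost is continuous, and neither filtering nor averaging over cells increases the seminorm \eqref{semi}. Continuity of the filter plays no part. Assumption~\ref{as2} supplies the second fact for the cell averages. We do not claim that it is necessary for each individual model, but Example~\ref{ex} shows that some condition on the finite models is needed. Discounting is used in each contraction step, so the argument does not address the average cost criterion.

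\end{document}
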